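# The Price of Similar Bias for a Rational Agent with Partially-Biased Information Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational-information-consumer (RIC) deduces one bit from $n$ independent biased-information-providers (BIPs). Kesavareddigari and Eryilmaz proved that, at fixed error rates, the best BIPs are all fully biased in the same direction. We determine how this theorem extends when full bias is unavailable, and more generally when the RIC chooses from an arbitrary pool of BIPs.

Exact optimality of similar bias then fails. However, if any $n$ binary BIPs achieve error probability $\varepsilon$, then $n$ copies of one of them achieve at most $\binom{n}{\lfloor n/2\rfloor}\varepsilon$. This factor is the best possible for every $n\ge3$, even at a common error rate. Uniformly in $n$, the factor is at most $\exp(O(\sqrt{\ln(1/\varepsilon)}))$, and this order of the exponent is attained. One additional copy reduces the factor to $4n$. We also show that, for any interval of biases at a common informative error rate, the largest error is attained by identical BIPs, and we compute it exactly.

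## I. Introduction

We consider an RIC that learns the answer to a yes/no question from $n$ BIPs, such as news outlets or sensors. Each BIP is a binary channel. Its bias describes how its error rate is divided between false alarms and misses.

Kesavareddigari and Eryilmaz [1] proved that, at fixed error rates, the RIC's error probability is concave in each BIP's bias. Hence some optimal system consists of maximally-biased BIPs. When bias is unrestricted, they showed that it is optimal for all BIPs to be fully biased against the a-priori likely outcome.

Full bias requires that one kind of error never occurs. Without it, [1] places the optimum at one of $2^n$ corners, but does not say whether the BIPs should lean the same way. Our goal is to find how much the RIC can lose by insisting that they do.

Three areas of earlier work are relevant: Decentralized Detection, Error Bounds for Independent Reports, and Homogenization.

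In decentralized detection, identical sensors are known to be suboptimal in some finite systems [2], [3]. Tsitsiklis [2] proved that they attain the optimal error exponent for two hypotheses. Chen and Papamarcou [4] strengthened this to the Bayes error itself, up to a multiplicative constant. These are the closest results to ours. They fix the observation model and let $n\to\infty$, so the constant may depend on the model. Our bounds hold for every $n$, uniformly over channels and priors. Our examples show that no model-independent constant exists.

Shannon, Gallager and Berlekamp [5] gave a converse to Chernoff's bound whose loss depends on the variance of the log-likelihood ratio. We use their tilted distributions, but apply the Efron–Stein inequality in place of Chebyshev's. Kontorovich and Avital [6] bounded the error of asymmetric experts through their balanced accuracies. Their upper and lower bounds generally have different exponents.

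Kontorovich [7], [8] showed that averaging the channels increases total variation by at most a constant factor. This does not control ratios of small error probabilities. Extremal problems for unequal Bernoulli trials go back to Hoeffding [9], and were studied for majority voting in [10]. Our worst-case proof borrows Hoeffding's device of comparing two trials at a time. Extremal binomials with ties appear in a related problem of Mattner [11].

Our contributions are the following.

- We find the exact worst-case factor by which $n$ identical BIPs can lose to $n$ different ones, and the right order of its logarithm in terms of the error alone (Theorem 1). This extends the similar-bias principle of [1] to limited bias (Corollary 1).
- We show that one additional BIP reduces this factor from exponential to linear in $n$. We also bound the number of BIPs that removes the loss entirely (Theorem 2).
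- We find the opposite extreme of the error function of [1]: its maximum is attained by identical BIPs, at one of at most $n+1$ explicit biases (Theorem 3).

Section II describes the model and Section III states the results. Section IV contains the proofs, and Section V gives numerical examples.

## II. System Model

**Providers and Consumer:** The source bit $X$ has prior $(\rho_0,\rho_1)$ with $\rho_0\ge\rho_1>0$. Put $\lambda=\rho_0/\rho_1$. A system $\mathcal S=(C_1,\dots,C_n)$ produces reports $Y_1,\dots,Y_n$ that are independent given $X$. The law of $Y_i$ is $Q_i$ given $X=0$ and $P_i$ given $X=1$. The product laws are $Q$ and $P$. Unless stated otherwise, reports are binary, and $C_i=(\alpha_i,\beta_i)$ with $\alpha_i=Q_i(1)$ and $\beta_i=P_i(0)$.

**Decision Policy:** A policy $\pi$ maps the reports to $\{0,1\}$. Its false-alarm and miss probabilities are $F=Q(\pi=1)$ and $M=P(\pi=0)$. The least error probability is
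$$P_e(\mathcal S)=\min_\pi(\rho_0F+\rho_1M)=\sum_y\min\{\rho_0Q(y),\rho_1P(y)\}\le\rho_1. \tag{1}$$

**Similarly-Biased Systems:** We write $C^N$ for $N$ independent copies of $C$, and call such a system *similarly-biased*. Define
$$H_N(\mathcal S)=\min_{1\le i\le n}P_e(C_i^N).$$
This is the best error obtainable by copying one member of $\mathcal S$.

**Channel Error Rate:** The error rate of $C_i$ is $\rho_0\alpha_i+\rho_1\beta_i$. At a common rate $r\le\frac12$, a channel is determined by $\alpha$, and we denote it by $C(\alpha)$.

**Definition 1 (Limited bias).** Bias is *limited to* $J=[a,b]$, where $a<b$, if the available channels are $C(\alpha)$ with $\alpha\in J$. The channels $C(a)$ and $C(b)$ are *maximally-biased*. The fully-biased channel $C(r/\rho_0)$, which has $\beta=0$, is the *S-channel*.

## III. Main Results

We first explain why the optimality theorem of [1] cannot be extended word for word. We then state its extension, the effect of additional BIPs, and the worst case. The theorems are proved in Section IV.

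### A. Similar Bias Is Not Exactly Optimal

Suppose $0<r<\rho_1$, so that each BIP is more accurate than a guess based on the prior. For $0<\alpha<r/\rho_0$, put
$$A=\ln\frac{1-\beta}{\alpha},\qquad B=\ln\frac{1-\alpha}{\beta}.$$
Since $1-\beta=1-r/\rho_1+\lambda\alpha$, we have $A>\ln\lambda$ and $B>0$. Also, $A$ is strictly decreasing and $B$ strictly increasing in $\alpha$. If $j$ reports of $C(\alpha)^n$ equal 1, it is optimal to decide 1 exactly when
$$jA-(n-j)B\ge\ln\lambda. \tag{2}$$

**Claim 1.** *Let $b<r/\rho_0$, and evaluate $A,B$ at $\alpha=b$. Let $w$ be the remainder of $(n-1)B$ modulo $A+B$. If $0<w\le A-\ln\lambda$, then replacing one BIP of $C(b)^n$ by $C(a)$ strictly lowers the error.*

*Proof.* Write $(n-1)B=l(A+B)+w$ with $l$ an integer. The left side of (2) equals $-w-B$ at $j=l$ and $A-w$ at $j=l+1$. So it is optimal to decide 1 when at least $l+1$ reports equal 1. Keep this policy and replace the first BIP. The error changes by
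$$\rho_0(b-a)\,Q(Y_2+\dots+Y_n=l)\,(e^{-w}-1)<0.\qquad\blacksquare$$

The ratio $A/B$ is irrational for all but countably many $b$. For such $b$, equidistribution shows that Claim 1 applies to a fraction $(A-\ln\lambda)/(A+B)>0$ of all $n$. This holds however close $C(b)$ is to the S-channel.

### B. The Price of Similar Bias

**Theorem 1 (Sharp loss of similarly-biased BIPs).** *Let $\mathcal S$ be any system of $n$ binary BIPs, with any prior and any error rates. Let $\varepsilon=P_e(\mathcal S)>0$ and $T=\ln(1/\varepsilon)$. Then*
$$H_n(\mathcal S)\le\binom n{\lfloor n/2\rfloor}\,\varepsilon, \tag{3}$$
$$H_n(\mathcal S)\le 11(1+T)\,e^{\sqrt{T\ln2}}\;\varepsilon. \tag{4}$$
*For every $n\ge3$, the factor in (3) cannot be reduced. There is also a sequence of systems with $T\to\infty$ and $H_n(\mathcal S)\ge e^{0.569\sqrt T}\varepsilon$. Both statements remain true for systems built from two channels with a common error rate.*

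By (4), identical BIPs achieve error $\varepsilon^{1-o(1)}$ as $\varepsilon\to0$. This is true even if $n$, the prior and the channels all vary with $\varepsilon$.

### C. Gains from Additional Providers

**Theorem 2 (One more BIP removes the exponential loss).** *Let $\mathcal S$, $\varepsilon$ and $T$ be as above, but allow reports in arbitrary finite alphabets. Then*
$$H_{n+1}(\mathcal S)\le\min\{4n,\ 11(1+T)\}\,\varepsilon. \tag{5}$$
*If $T_1=\ln(\rho_1/\varepsilon)>0$, then $H_N(\mathcal S)\le\varepsilon$ for every positive integer $N$ with*
$$N\left(1-\frac{\ln(11(1+T_1))}{T_1}\right)>n+1. \tag{6}$$
*For every $n\ge6$ there is a binary system with $H_{n+1}(\mathcal S)\ge(n+1)\varepsilon/6$, for which $H_N(\mathcal S)\le\varepsilon$ requires $N\ge n+\log_2(n/3)$. As $n\to\infty$, these systems satisfy (6) with $N=n+\log_2n+O(1)$.*

In the setting of [1], the two theorems give the following.

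**Corollary 1 (Similarly and maximally-biased BIPs under limited bias).** *Let bias be limited to $J=[a,b]$. Let $P_n^*$ be the least error of $n$ available BIPs, and put $H_N^J=\min\{P_e(C(a)^N),P_e(C(b)^N)\}$. Then*
$$\max\left\{\frac{H_n^J}{\binom n{\lfloor n/2\rfloor}},\ \frac{H_{n+1}^J}{4n}\right\}\le P_n^*\le H_n^J .$$
*For $n\ge3$, the binomial coefficient is the smallest factor valid for all priors, rates and intervals.*

When the S-channel is available, [1] gives the exact equality $P_n^*=H_n^J$. Corollary 1 covers every interval.

### D. The Worst Choice of Biases

Let $0<r<\rho_1$ and $1\le k\le n-1$. On $(0,r/\rho_0)$, the function $kA-(n-k)B$ decreases strictly from $+\infty$ to $-\infty$. Let $a_k$ be the point where it equals $\ln\lambda$. At this bias, exactly $k$ reports of 1 leave the RIC indifferent.

**Theorem 3 (A worst system is similarly-biased).** *Let $n\ge3$ and $0<r<\rho_1$, and let bias be limited to $J=[a,b]$. Then*
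$$\max_{\alpha_1,\dots,\alpha_n\in J}P_e\big(C(\alpha_1),\dots,C(\alpha_n)\big)=\max_{\alpha\in J\cap\{a,b,a_1,\dots,a_{n-1}\}}P_e\big(C(\alpha)^n\big).$$

Thus the error attains its minimum over $J^n$ at a corner, by [1], and its maximum on the diagonal.

## IV. Bounds on the Error Probability

The errors in (1) are continuous in the transition probabilities, and (6) is an open condition. In Sections IV-A and IV-B we may therefore assume that all transition probabilities are positive.

### A. Comparison at equal size

*Proof of (3).* Flipping a BIP's output changes neither $P_e$ nor $H_n$, so assume $\alpha_i+\beta_i\le1$ for all $i$. The likelihood ratio is then nondecreasing in every report. Hence there is an optimal policy $\pi$ that is nondecreasing in every report.

Let $F$ and $M$ be its error probabilities. If either equals 1, then $\varepsilon\ge\rho_1\ge H_n(\mathcal S)$ and we are done. Assume $F,M<1$.

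**Claim 2.** *There are $i,k\in\{1,\dots,n\}$ with $\alpha_i^k\le F$ and $\beta_i^{\,n-k+1}\le M$.*

Suppose not. Let $k_i$ be the largest integer in $\{0,\dots,n\}$ with $\alpha_i^{k_i}>F$. Then $\beta_i^{\,n-k_i}>M$. For $k_i=n$ this holds because $M<1$. Otherwise it holds because the claim fails at $k=k_i+1$.

Relabel so that $k_1\ge\dots\ge k_n$. The indices with $k_i\ge i$ form an initial segment $\{1,\dots,h\}$, possibly empty. Thus $k_i\ge h$ for $i\le h$, and $k_i\le h$ for $i>h$. It follows that $\alpha_i^h>F$ for $i\le h$, and $\beta_i^{\,n-h}>M$ for $i>h$. Taking geometric means, with empty products equal to 1, gives
$$\prod_{i\le h}\alpha_i>F,\qquad\prod_{i>h}\beta_i>M. \tag{7}$$

Let $y$ consist of $h$ ones followed by $n-h$ zeros. If $\pi(y)=1$, then $\pi=1$ whenever the first $h$ reports are 1, so $F\ge\prod_{i\le h}\alpha_i$. If $\pi(y)=0$, then likewise $M\ge\prod_{i>h}\beta_i$. Both cases contradict (7), which proves the claim.

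Take $i,k$ from Claim 2. On $C_i^n$, decide 1 when at least $k$ reports are 1. By the union bound, the error is at most
$$\rho_0\binom nk\alpha_i^k+\rho_1\binom n{k-1}\beta_i^{\,n-k+1}\le\binom n{\lfloor n/2\rfloor}(\rho_0F+\rho_1M).\qquad\blacksquare$$

### B. A converse to Chernoff's bound

For $s\in[0,1]$ and $G\subseteq\{1,\dots,n\}$, define
$$\rho_s=\rho_0^{1-s}\rho_1^s,\qquad Z_i=\sum_yQ_i(y)^{1-s}P_i(y)^s,\qquad Z_G=\prod_{i\in G}Z_i,\qquad Z=\prod_{i=1}^nZ_i.$$
Hölder's inequality gives $Z_i\le1$. Applying $\min\{u,v\}\le u^{1-s}v^s$ in (1) gives Chernoff's bound,
$$P_e(C_i^N)\le\rho_sZ_i^N. \tag{8}$$

We use the Efron–Stein inequality [12, Thm. 3.1]. It states that a square-integrable function $f$ of independent variables $W_1,\dots,W_m$ satisfies $\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}(f\mid W_l,\ l\ne j)$.

**Claim 3.** *There is an $s\in[0,1]$ such that, for every partition $\mathcal G$ of $\{1,\dots,n\}$,*
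$$\rho_sZ\le4\varepsilon\sum_{G\in\mathcal G}\frac1{Z_G}. \tag{9}$$

*Proof.* Let $\pi$ be optimal, with error probabilities $F$ and $M$. If $F\ge\frac12$, take $s=0$. If $M\ge\frac12$, take $s=1$. In these cases every $Z_i$ equals 1 and $\varepsilon\ge\rho_s/2$, so (9) holds.

Otherwise consider the product law $R=Q^{1-s}P^s/Z$. As $s$ runs from 0 to 1, $R(\pi=1)$ moves continuously from $F<\frac12$ to $1-M>\frac12$. Choose $s$ with $R(\pi=1)=\frac12$. Then $\operatorname{Var}_R\pi=\frac14$.

Fix $G$ and the reports $y_{-G}$ outside it, and let $\Gamma=\{y_G:\pi(y_G,y_{-G})=1\}$. A subscript $G$ on a law denotes its marginal on $G$. By Hölder's inequality,
$$R_G(\Gamma)\le\frac{Q_G(\Gamma)^{1-s}}{Z_G},\qquad R_G(\Gamma^c)\le\frac{P_G(\Gamma^c)^s}{Z_G}.$$
The conditional variance of $\pi$ is $R_G(\Gamma)R_G(\Gamma^c)$. The probability of $y_{-G}$ under $R$ is $Q(y_{-G})^{1-s}P(y_{-G})^sZ_G/Z$. Hence, by Hölder's inequality again,
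$$\mathbb E_R\operatorname{Var}_R(\pi\mid Y_{-G})\le\frac1{ZZ_G}\sum_{y_{-G}}\big[Q(y_{-G})Q_G(\Gamma)\big]^{1-s}\big[P(y_{-G})P_G(\Gamma^c)\big]^s\le\frac{F^{1-s}M^s}{ZZ_G}.$$
Sum over $G\in\mathcal G$ and apply the Efron–Stein inequality. Then (9) follows from $\rho_sF^{1-s}M^s\le\max\{\rho_0F,\rho_1M\}\le\varepsilon$. ∎

*Proof of (4), (5) and the sufficiency of (6).* Take $s$ from Claim 3. Choose $i$ with the smallest $Z_i$, and write $Z_i=e^{-\tau}$. Then $Z\ge e^{-n\tau}$. Put
$$x=(n+1)\tau,\qquad t=\ln(\rho_s/\varepsilon),$$
so that $0\le T_1\le t\le T$.

We apply (9) to two partitions. For singletons, the sum is at most $ne^\tau$. If $\tau>0$, we can also use at most $1+n\tau$ blocks, each of size at most $\lceil1/\tau\rceil$. The sum is then at most $(1+n\tau)e^{1+\tau}$. If $\tau=0$, a single block satisfies the same bound. Therefore
$$e^{t-x}\le\min\{4n,\ 4e(1+x)\}.$$
Since $4e<11$, we obtain
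$$x\ge t-\ln K,\qquad K=\min\{4n,\ 11(1+t)\}. \tag{10}$$
Indeed, this is trivial if $x\ge t$, and follows from the previous display if $x<t$. By (8),
$$H_N(\mathcal S)\le\varepsilon\exp\left(t-\frac{Nx}{n+1}\right). \tag{11}$$

For $N=n+1$, (10) and (11) give (5).

For $N=n$, they give $H_n(\mathcal S)\le Ke^{T/(n+1)}\varepsilon$. By (3), also $H_n(\mathcal S)\le2^{n+1}\varepsilon$. The smaller of $T/(n+1)$ and $(n+1)\ln2$ is at most $\sqrt{T\ln2}$, which proves (4).

Finally, $g(t)=\ln(11(1+t))/t$ is decreasing for $t>0$. So (10) gives $x\ge t(1-g(T_1))$. Under (6), the exponent in (11) is then nonpositive. ∎

### C. Tightness of the bounds

*Completion of Theorem 1, odd $n=2m+1\ge3$.* Take equal priors and $0<u\le\frac12$. The channels
$$C=(u^{2m+2},u^{2m}),\qquad C'=(u^{2m},u^{2m+2})$$
have the same error rate. Put $v=u^{2m(m+1)}$. In (1), keep only the outcomes of $C^n$ with $m$ ones. By symmetry,
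$$P_e(C'^{\,n})=P_e(C^n)\ge\frac v2\binom nm(1-u^{2m})^n. \tag{12}$$

Let $\mathcal S$ contain $m+1$ copies of $C$ and $m$ copies of $C'$. Majority voting errs only if some $m+1$ BIPs all err. A union bound under each value of $X$ gives
$$\varepsilon\le\frac v2\sum_{j=0}^{m+1}\binom{m+1}j\left[\binom mj+\binom m{j-1}\right]u^{2j}\le\frac v2(1+u)^n. \tag{13}$$
For the last step, replace $u^{2j}$ by $u^{2j-1}$ in the terms containing $\binom m{j-1}$. All terms are then distinct terms of the expansion of $(1+u)^{m+1}(1+u)^m$. Hence
$$\frac{H_n(\mathcal S)}\varepsilon\ge\binom nm\left(\frac{1-u^{2m}}{1+u}\right)^n.$$
Letting $u\to0$ shows that (3) is sharp.

Now fix $u=1/6$ and let $m\to\infty$. The logarithm of the right side is $(2+o(1))m\ln(12/7)$. By (3), (12) and (13), $T=2m^2\ln6+O(m)$. Since $2\ln(12/7)/\sqrt{2\ln6}>0.569$, this is the required sequence.

*Even $n=2m\ge4$.* Put $c=2m-\frac52$ and $\lambda=u^{-2}$, and let $u\to0$. The channels
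$$C=(u^{c+3},u^c),\qquad C'=(u^{c+2},u^{c+1})$$
both have error rate $\rho_1u^c(1+u)$. Put
$$v=\lambda u^{m(c+2)}=u^{(m+1)c+1/2}.$$

Let $\mathcal S$ contain $m$ copies of each channel, and decide 1 when at least $m$ reports are 1. Union bounds give $\lambda F\le(1+O(u))v$ and $M=O(u^{(m+1)c+1})=o(v)$. So $\varepsilon\le(1+o(1))\rho_1v$.

For $C'^{\,n}$, keep the outcomes with $m$ ones. Since $m\ge2$, we have $u^{m(c+1)}\ge v$, and so
$$P_e(C'^{\,n})\ge(1-o(1))\binom nm\rho_1v.$$
For $C^n$, a single outcome with $m-1$ ones contributes
$$(1-o(1))\rho_1\min\{\lambda u^{(m-1)(c+3)},\,u^{(m+1)c}\}=(1-o(1))\rho_1v\min\{u^{-m-1/2},\,u^{-1/2}\}.$$
Thus $\liminf_{u\to0}H_n(\mathcal S)/\varepsilon\ge\binom nm$. ∎

*Completion of Theorem 2.* Let $\lambda=n^{2n}$, $C=(2^{-n}/\lambda,\frac12)$ and $C'=(\frac1n,0)$. Let $\mathcal S$ contain $n-1$ copies of $C$ and one of $C'$. Decide 1 when $C'$ and at least one copy of $C$ report 1. Then $\lambda F\le2^{-n}$ and $M=2^{1-n}$, so $\varepsilon\le3\rho_12^{-n}$.

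Let $n<N\le2n$. Then $P_e(C'^{\,N})=\rho_1\min\{\lambda n^{-N},1\}=\rho_1$. For $C^N$, the outcomes with a single 1 give
$$P_e(C^N)\ge\rho_1N\min\{2^{-n}(1-2^{-n}/\lambda)^{N-1},\,2^{-N}\}=\rho_1N2^{-N}.$$
Hence $H_N(\mathcal S)/\varepsilon\ge N2^{n-N}/3$.

At $N=n+1$ this bound is $(n+1)/6>1$. Since $H_N$ is nonincreasing in $N$, the inequality $H_N(\mathcal S)\le\varepsilon$ forces $N>n$, and then $N\ge n+\log_2(n/3)$.

Finally, $T_1\ge n\ln2-\ln3$, so $g(T_1)\le(\log_2n+O(1))/n$. Thus (6) holds with $N=n+\log_2n+O(1)$. ∎

*Proof of Corollary 1.* At fixed rates, $P_e$ is concave in each $\alpha_i$ [1, Thm. 1]; indeed, it is a minimum of functions affine in $\alpha_i$. So some optimal system $\mathcal S$ uses only $C(a)$ and $C(b)$. It satisfies $H_N^J\le H_N(\mathcal S)$, and (3) and (5) give the lower bound. The upper bound is immediate. For sharpness, take the two channels in the examples for Theorem 1 as the endpoints of $J$. ∎

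### D. The maximum lies on the diagonal

We need a standard property of Bernoulli sums.

**Claim 4.** *Let $W$ be a sum of independent Bernoulli variables that takes both values $j-1$ and $j$ with positive probability. Then $\Pr(W=j)/\Pr(W=j-1)$ is strictly increasing in each success probability that lies in $(0,1)$.*

*Proof.* Let $z$ be such a probability, and let $(w_l)$ be the law of the sum of the other variables. Its support is an interval, so $w_{j-1}>0$. The ratio equals
$$\frac{(1-z)w_j+zw_{j-1}}{(1-z)w_{j-1}+zw_{j-2}}.$$
Its derivative has the sign of $w_{j-1}^2-w_jw_{j-2}$. This is positive by Newton's inequalities, because the generating polynomial of $(w_l)$ has only real roots. ∎

*Proof of Theorem 3.* We first show that the maximum is attained on the diagonal. By continuity, it suffices to do so when $0<a<b<r/\rho_0$. Write $q_i=\alpha_i$ and $p_i=1-\beta_i=1-r/\rho_1+\lambda q_i$, so that $0<q_i<p_i<1$.

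For a vector $z$, let $W_z$ be a sum of independent Bernoulli variables with parameters $z$. Subscripts $-i$ and $-ij$ denote deletion of coordinates. The policy that decides 1 when at least $k$ reports are 1 has error
$$E_k=\rho_0\Pr(W_q\ge k)+\rho_1\Pr(W_p<k).$$
We have $P_e\le\min_{1\le k\le n}E_k$, with equality on the diagonal by (2). It is therefore enough to show that every maximizer $q\in J^n$ of $\min_kE_k$ is diagonal. Suppose instead that a maximizer has $q_1\le\dots\le q_n$ and $q_1<q_n$.

*Step 1: first-order conditions.* We have
$$E_{k+1}-E_k=\rho_1\Pr(W_p=k)-\rho_0\Pr(W_q=k).$$
By Claim 4, $\Pr(W_p=k)/\Pr(W_q=k)$ is strictly increasing in $k$. So the minimizing indices lie in some pair $\{k,k+1\}$ with $1\le k\le n-1$.

Consider the vectors of derivatives of the minimizing functions along feasible directions at $q$. They form a convex cone. It misses the open positive orthant, because $q$ is a maximizer. By separation, there is a $\gamma\in[0,1]$ such that $E=\gamma E_k+(1-\gamma)E_{k+1}$ has a nonpositive derivative in every feasible direction.

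Let $\xi$ be an independent Bernoulli$(\gamma)$ variable, and put $h_i(x)=\Pr(W_{x_{-i}}+\xi=k)$. Then $E$ is the error of deciding 1 when the count plus $\xi$ exceeds $k$. As $p_i$ moves with $q_i$ at rate $\lambda$,
$$\frac{\partial E}{\partial q_i}=\rho_0\big(h_i(q)-h_i(p)\big).$$
Raising $q_1$ and lowering $q_n$ are both feasible. Hence
$$h_1(q)\le h_1(p),\qquad h_n(q)\ge h_n(p). \tag{14}$$

*Step 2: a sign property.* For $z\in(0,1)^{n-2}$, put
$$D(z)=\Pr(W_z+\xi=k-1)-\Pr(W_z+\xi=k).$$
Conditioning on one variable gives, for $j\ne i$,
$$\frac{\partial h_i}{\partial x_j}=D(x_{-ij}),\qquad h_1(x)-h_n(x)=(x_n-x_1)D(x_{-1n}). \tag{15}$$

If $z<z'$ in every coordinate, then $D(z)\le0\le D(z')$ is impossible. To see this, note that the support of $W_z+\xi$ does not depend on $z$, and contains $k-1$ or $k$. If it contains only one of them, $D$ has a constant strict sign. If it contains both, apply Claim 4, using $n\ge3$.

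*Step 3: contradiction.* Let $x$ range over the open segment from $q$ to $p$. There are three cases.

1. Suppose $D(p_{-1n})\ge0$. For each $j<n$, the ordering gives $x_{-jn}<p_{-1n}$ coordinatewise, so $D(x_{-jn})>0$. Thus $h_n$ increases strictly along the segment, contrary to (14).
2. Suppose $D(q_{-1n})\le0$. For each $j>1$, we have $x_{-1j}>q_{-1n}$, so $D(x_{-1j})<0$. Thus $h_1$ decreases strictly along the segment, contrary to (14).
3. Suppose $D(p_{-1n})<0<D(q_{-1n})$. Then (14) and (15) give $h_1(q)>h_n(q)\ge h_n(p)>h_1(p)$, again contrary to (14).

*Step 4: the diagonal.* Now let $J$ be arbitrary. Near an interior point $\alpha\notin\{a_1,\dots,a_{n-1}\}$, a single threshold $k$ is optimal for $C(\alpha)^n$. The derivative of its error is
$$n\rho_0\binom{n-1}{k-1}\left[\alpha^{k-1}(1-\alpha)^{n-k}-(1-\beta)^{k-1}\beta^{n-k}\right].$$
This has the sign of $(n-k)B-(k-1)A$, which is strictly increasing in $\alpha$. So the point is not a local maximum. Only the candidates listed in the theorem remain. ∎

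## V. Numerical Examples

Take equal priors, $n=3$, $r=0.45$ and $J=[0.3,0.6]$. Both similarly and maximally-biased systems have error $0.432$. Two copies of $C(0.3)$ and one of $C(0.6)$ achieve $0.423$ by majority vote.

The loss is much larger for accurate BIPs. With equal priors, three copies of $(10^{-4},10^{-2})$ have error about $1.49\times10^{-4}$. Replacing one by $(10^{-2},10^{-4})$ and voting by majority gives about $5.20\times10^{-5}$. The ratio is about $2.87$, close to the limit of $3$ in Theorem 1.

For $n=5$, prior $(0.6,0.4)$ and $r=0.3$, the simulation in [1] found errors between roughly $0.02$ and $0.2$. Theorem 3 reduces the search for the maximum to six evaluations, rounded below.

| $\alpha$ | $0$ | $a_1=0.055$ | $a_2=0.190$ | $a_3=0.339$ | $a_4=0.469$ | $0.5$ |
|---|---|---|---|---|---|---|
| $P_e(C(\alpha)^5)$ | 0.095 | 0.201 | 0.204 | 0.169 | 0.099 | 0.019 |

The largest error over all five biases is thus about $0.204$. It is attained by BIPs that lean moderately toward the likely outcome. Unbiased BIPs have error about $0.163$.

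## VI. Conclusions

We extended the similar-bias principle of [1] from fully-biased BIPs to arbitrary pools. Identical BIPs need not be optimal, and for $n\ge3$ their worst-case loss factor is exactly $\binom n{\lfloor n/2\rfloor}$. They nevertheless achieve error $\varepsilon^{1-o(1)}$ uniformly, and one additional BIP brings the factor down to $4n$. At a common rate $r<\rho_1$, identical BIPs also attain the largest error.

Two questions remain open. The best coefficient of $\sqrt T$ in (4) lies between $0.569$ and $\sqrt{\ln2}\approx0.833$. Also, our example for the linear factor in Theorem 2 uses unequal error rates, so a smaller factor may hold at a common rate.
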